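# Exact false alarm distributions in sequential change-point detection under stationarity alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitoring procedures for time series are usually calibrated asymptotically, under conditions that limit serial dependence. We show that, for any size $m$ of the learning sample, a randomized correction turns an arbitrary monitoring rule into one whose time of false alarm has exactly a prescribed distribution under every stationary time series. For strongly mixing data, the correction leaves the alarm of a control chart unchanged with probability tending to one as soon as the average run length is $o(m)$. We also determine the limits of monitoring without dependence assumptions. If the false alarm hazard at time $k$ is $\xi_k$, the conditional probability of detecting a change at once is at most $\min(1,k\xi_k)$, and an explicit procedure attains this bound. Consistent monitoring of $Tm$ observations at level $\alpha$ is possible if $\alpha>T/(T+1)$ and impossible if $\alpha<T/(T+1)$. For procedures with short delays, requiring only asymptotic validity under polynomial mixing lowers the critical level to exactly $T(T+1)^{-1-1/T}$, a gain of less than a factor $e$.

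## 1. Introduction

Suppose that a learning sample $X_1,\dots,X_m$ of $d$-dimensional observations is available, and that further observations are examined one at a time in order to detect a change in distribution. Monitoring ends at time $n>m$, which may be finite (closed-end) or infinite (open-end). The null hypothesis is

$$H_0:\ \text{the observations are part of a strictly stationary sequence }(X_i)_{i\in\mathbb Z}.$$

A *procedure* is an alarm time $\tau\in\{m+1,\dots,n\}\cup\{\infty\}$ such that $\{\tau=k\}$ is determined by $X_1,\dots,X_k$ and by auxiliary randomness independent of the data. The user specifies false alarm hazards $\xi_k\in[0,1)$, $m<k\le n$. Put

$$s_k=\prod_{j=m+1}^k(1-\xi_j),\qquad \mu_k=s_{k-1}\xi_k,\qquad \alpha=1-s_n .$$

We call a procedure *exact* if

$$\mathbb P(\tau=k)=\mu_k\quad\text{for every }k\text{ and every stationary sequence.}\tag{1.1}$$

Two choices matter most. The *uniform law* $\mu_k=\alpha/(n-m)$ was advocated by Anatolyev and Kosenok (2018). The *constant hazard* $\xi_k=\xi$ goes back to Margavio et al. (1995) and gives an average run length of $1/\xi$ when $n=\infty$.

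Working in the framework of Chu, Stinchcombe and White (1996), Kojadinovic and Verdier (2021) take $H_0$ as their null hypothesis and these two laws as their goal. They obtain the required probabilities on a fixed number $p$ of subintervals, as $m\to\infty$, by a multiplier bootstrap that assumes strong mixing coefficients of order $r^{-a}$ with $a>3+3d/2$.

Run length distributions free of the data law are known for independent observations (Hawkins, Qiu and Kang, 2003; Ross and Adams, 2012; Chen, Zi and Zou, 2016). For time series, the calibrations we know of are asymptotic or involve bounds on the dependence. See Andrews (2003), the survey of Aue and Kirch (2024), Bastian and Kutta (2025) and, for the related problem of prediction, Barber and Pananjady (2025). Results such as that of Ryabko (2010) suggest that stationarity alone is too weak for change detection.

We show that (1.1) can be met by useful procedures, and we find how powerful they can be.

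1. **Every monitoring rule can be made exact** (Theorem 2.1). No mixing, ergodicity or continuity is needed. The correction is asymptotically free when the learning sample is long compared with the average run length (Theorem 2.4).
2. **The critical hazard is $1/k$** (Theorems 3.1 and 3.2). In closed-end monitoring, the critical level is asymptotically $1-m/n$ (Corollary 3.4).
3. **Asymptotic validity under polynomial mixing gains less than a factor $e$** in the level if delays are to be short, and we identify the gain exactly (Theorem 4.1).

Several ingredients are borrowed. Placing the actual data at a random position in a stationary sequence is the device behind the serial test of Besag and Clifford (1989), who need a known Markov kernel. Controlling error frequencies along every individual sequence is in the spirit of Gibbs and Candès (2021). The allocation in Section 2 is a variant of the parking scheme of Konheim and Weiss (1966). Section 3 rests on the recurrence identity of Kac (1947); Samorodnitsky and Shen (2013) give related universal bounds for the location of the supremum of a stationary process.

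Sections 2, 3 and 4 treat the three results in turn, and Section 5 concludes. The proofs are in the appendices. We write $\alpha_r^Y$ for the strong mixing coefficients of a stationary sequence $Y$, and $F_{j:k}$ for the empirical distribution function (d.f.) of $X_j,\dots,X_k$. Limits are taken as $m\to\infty$.

## 2. A generic exact calibration procedure

The idea is to start the given rule at many consecutive times and to make these runs share a stock of run lengths whose frequencies are those of the target law.

### 2.1. Sharing run lengths among shifted runs

Let $N=n-m$ and let $\mathcal R=\{r\in\mathbb N:1\le r\le N\}\cup\{\infty\}$, with its natural order. Let $\nu$ be the target law of $\tau-m$ on $\mathcal R$, so that $\nu(\{r\})=\mu_{m+r}$ for finite $r$. Write $H(r)=\nu([1,r])$ and $H^{-1}(u)=\min\{r\in\mathcal R:H(r)\ge u\}$.

Choose integers $\ell,M\ge1$ with $\ell+M-1=m$. A *base rule* consists of measurable maps $\sigma_1,\dots,\sigma_M$ from sequences $x=(x_1,x_2,\dots)$ to $\mathcal R$ such that, for finite $r$, the event $\{\sigma_i=r\}$ depends only on $x_1,\dots,x_{\ell+i-1+r}$. Typically, thresholds are estimated from $x_1,\dots,x_\ell$, and $\sigma_i$ is the run length of the resulting rule when started after observation $\ell+i-1$.

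The corrected procedure is defined as follows.

1. Draw $J$ uniformly from $\{1,\dots,M\}$ and $U$ uniformly from $(0,1)$, independently of each other and of the data.
2. Put $\tilde X_t=X_{t+M-J}$ and write $\sigma_i=\sigma_i(\tilde X)$. Run $J$ then starts just after $X_m$, and runs $1,\dots,J-1$ start inside the learning sample.
3. Create $M$ tickets with values $H^{-1}\{(j-U)/M\}$, $j=1,\dots,M$.
4. Serve the runs in the order $i=1,2,\dots$. Run $i$ removes a ticket of smallest value among the remaining ones with value at least $\sigma_i$. If there is none, it removes a remaining ticket of largest value. Let $\rho_i$ be the value removed.
5. Set $\tau=m+\rho_J$.

### 2.2. Exactness and size of the correction

The performance of the base rule on the earlier runs is measured by

$$\Delta=\frac1M\sup_{r\in\mathcal R}\Big|\sum_{i<J}\{\mathbf 1(\sigma_i\le r)-H(r)\}\Big|.$$

Let $I_0$ be the set of points of $\mathcal R$ between $\sigma_J$ (included) and $\rho_J$ (excluded). It is empty exactly when the alarm is unchanged.

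**Theorem 2.1.** *For every $m$, every target law and every base rule, $\tau$ is a procedure and is exact. Moreover, whatever the data,*

$$\nu(I_0)\le\frac{2M\Delta+1}{M-J+1}.\tag{2.1}$$

The theorem is proved in Appendix A. The ratio $M/(M-J+1)$ is bounded in probability, so $\nu(I_0)\to0$ in probability whenever $M\to\infty$ and $\Delta\to0$ in probability.

Randomization cannot be avoided in (1.1) if $0<\mu_k<1$. Indeed, apply a nonrandomized exact procedure to constant sequences. The set $\{x:\tau(x,x,\dots)=k\}$ would have probability $\mu_k$ under every law on $\mathbb R^d$, including a law conditioned on that set.

### 2.3. The correction is asymptotically free

In this subsection $\ell=\lceil m/2\rceil$, and $X_i=Y_i$ for $i\le m$, where $Y$ is a fixed stationary sequence. **The observations after time $m$ are arbitrary**, so the results cover all alternatives. "Under $H_0$" means $X=Y$. The three results below are proved in Appendix B.

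The first concerns rules whose memory and horizon are short compared with $m$.

**Proposition 2.2.** *Let $\sigma_i(x)=S(x_{\ell+i-h},\dots,x_{\ell+i-1+N})$, where $S$, $h$, $N$ and $\nu$ may depend on $m$ and $h+N=o(m)$. If $Y$ is strongly mixing, then*

$$\Delta\le\sup_r\big|\mathbb P\{S(Y_1,\dots,Y_{h+N})\le r\}-H(r)\big|+o_{\mathbb P}(1).$$

Thus, if such a rule has the target law asymptotically, the correction moves its alarm only across a set of vanishing $\nu$-mass.

The second result concerns the step-by-step thresholds of Margavio et al. (1995). Fix $h$, a finite $N$ and a law $\nu$ charging every point of $\mathcal R$. The detector $V_r$ at step $r$ of a run is a fixed function of the $h$ observations before the run and of its first $r$ observations. Let $\Psi$ be the joint d.f. of $(V_1,\dots,V_N)$ under $Y$, with omitted arguments set to $+\infty$. The *ideal thresholds* solve, successively,

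$$\Psi(w_1,\dots,w_r)=1-H(r),\qquad r=1,\dots,N.\tag{2.2}$$

Let $\hat\Psi$ be the empirical counterpart of $\Psi$ computed from all windows of length $h+N$ in $\tilde X_1,\dots,\tilde X_\ell$, and put

$$\hat w_r=\inf\{w:\hat\Psi(\hat w_1,\dots,\hat w_{r-1},w)\ge1-H(r)\}.$$

The base rule stops each run at the first $r$ with $V_r>\hat w_r$.

**Proposition 2.3.** *Assume that $Y$ is ergodic, that $\Psi$ has continuous margins and that each equation in (2.2) has a unique solution. Then $\hat w_r\to w_r$ in probability for all $r$, and $\mathbb P(\tau=m+\sigma_J)\to1$. Under $H_0$, $\tau$ equals the alarm time based on the ideal thresholds with probability tending to one.*

The third result lets the average run length grow almost as fast as $m$. Take $n=\infty$, a constant hazard $\xi$, and any detector $W_k=W(X_{k-h+1},\dots,X_k)$, where $\xi$, $h$ and $W$ may depend on $m$. The *chart with limit $u$* stops at the first exceedance $W_k>u$ after its start.

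Put $A=\lceil1/\xi\rceil$. For $\theta>0$, let $u_\theta$ be a quantile of order $e^{-\theta}$, under $Y$, of the maximum of $A$ consecutive detector values. Let $\hat u$ be the empirical quantile of order $e^{-1}$ of all such maxima within $\tilde X_1,\dots,\tilde X_\ell$. The base rule is the chart with limit $\hat u$.

**Theorem 2.4.** *Assume that $Y$ is strongly mixing, that $W_k$ has a continuous d.f. under $Y$, and that $h\xi\to0$ and $m\xi\to\infty$. Then, for every $\varepsilon\in(0,1)$,*

$$\mathbb P(u_{1+\varepsilon}\le\hat u\le u_{1-\varepsilon})\to1\qquad\text{and}\qquad\mathbb P(\tau\ne m+\sigma_J,\ \varepsilon\le\xi\sigma_J\le1/\varepsilon)\to0 .$$

*Under $H_0$, $\mathbb P(\tau=m+\sigma_J)\to1$ and $\xi(\tau-\tau^*)\to0$ in probability, where $\tau^*$ is the alarm time of the ideal chart with limit $u_1$.*

No mixing rate and no limit theorem for the detector are required. Except for run lengths that are very short or very long compared with $1/\xi$, exactness does not cost a single step of delay.

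**Remark 2.5.** The condition $m\xi\to\infty$ is necessary, even for independent data. Let $W_k=X_k$ be i.i.d., with $\xi\to0$ and $m\xi$ bounded. Reweight the law of $X_k$ so as to double the probability, asymptotic to $\xi$, of exceeding $u_1$. The likelihood ratio of $m+A$ observations has second moment $\{1+O(\xi)\}^{m+A}=O(1)$. If $\xi(\tau-\tau^*)\to0$ under the original law, the events $\{\tau\le m+A\}$ and $\{\tau^*\le m+A\}$ therefore agree asymptotically under both laws. For exact $\tau$, their probabilities under the second law tend to $1-e^{-1}$ and $1-e^{-2}$, a contradiction.

## 3. The power of exact procedures

We now allow the monitoring period to be comparable with $m$. Let $(Y_i,Z_i)_{i\in\mathbb Z}$ be jointly stationary, for instance two independent stationary sequences. Write $\mathbb P_c$ for the alternative

$$H_1:\ X_i=Y_i\text{ for }i\le c\quad\text{and}\quad X_i=Z_i\text{ for }i>c,$$

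and $\mathbb P'_c$ for the alternative with $Y$ and $Z$ interchanged. The results of this section are proved in Appendix C.

### 3.1. An upper bound

**Theorem 3.1.** *(i) If $\mathbb P(\tau=k)\le\mu_k$ for all $k$ and all stationary sequences, then, for $m\le c_1\le c_2$ and $1\le D\le n-c_2$,*

$$\sum_{c=c_1}^{c_2}\mathbb P_c(c<\tau\le c+D)\le(c_2+D)\sum_{k=c_1+1}^{c_2+D}\mu_k .\tag{3.1}$$

*In particular, every exact procedure satisfies*

$$\mathbb P_{k-1}(\tau=k\mid\tau\ge k)\le\min(1,k\xi_k).\tag{3.2}$$

*(ii) If $n<\infty$ and $\mathbb P(\tau\le n)\le\alpha$ for all stationary sequences, then*

$$\frac1{2(n-m)}\sum_{c=m}^{n-1}\{\mathbb P_c(\tau\le n)+\mathbb P_c'(\tau\le n)\}\le\alpha\,\frac{n-1}{n-m}.\tag{3.3}$$

### 3.2. A procedure attaining the bound

Fix $h\le m$ and a measurable function $e$ with values in $\{0,1\}$. We say that there is a *flag* at time $k\ge h$ if $e(X_{k-h+1},\dots,X_k)=1$. Let $\kappa$ be the first such time. Write $k'=k-h+1$, and similarly $m'$ and $n'$.

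**Theorem 3.2.** *Assume that $k'\xi_k\ge1$ for all $k$, or that $n<\infty$ and $\alpha(n-m)\le m'$. There is an exact procedure such that, for $m<k\le n$ and every data sequence with $\kappa=k$,*

$$\mathbb P(\tau\ge k\mid X)=s_{k-1},\qquad\mathbb P(\tau=k\mid\tau\ge k,X)=\min(1,k'\xi_k).\tag{3.4}$$

The procedure is given explicitly in Appendix C. If the laws of $Y_1$ and $Z_1$ are mutually singular, take $h=1$ and flag a set that separates them. Then (3.2) is an equality for all $k$ simultaneously.

For a constant hazard, the theorem applies as soon as $m\ge1/\xi+h$. The run length is then exactly geometric under every stationary sequence. Yet, if the learning sample contains no flag, the alarm comes no later than the first flag.

For an arbitrary target law, the theorem can be applied on any period $(k_0,k_1]$ with $k_1-k_0\le k_0'$, using independent coin tosses with probabilities $\xi_k$ elsewhere. Hence (3.2) is sharp at every $k$ for every target law.

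**Remark 3.3.** Theorem 3.1 remains true if validity is required only for geometrically mixing sequences. Given a stationary sequence, cut $\mathbb Z$ at independent Bernoulli($\varepsilon$) points and fill each piece from an independent copy. The result is stationary, with mixing coefficients at most $(1-\varepsilon)^r$. The law of its first $k$ terms is within $k\varepsilon$ of the original in total variation. Now let $\varepsilon\to0$.

### 3.3. Flags based on empirical distribution functions

Let $n=\lfloor m(T+1)\rfloor$ with $T>0$ fixed. Take $h=2b$ and place a flag at $k$ when

$$\sup_{x\in\mathbb R^d}|F_{k-2b+1:k-b}(x)-F_{k-b+1:k}(x)|>\eta.\tag{3.5}$$

Assume that $Y_1$ and $Z_1$ have d.f.s $F\ne G$ with continuous margins. We consider two settings.

- **(A)** The mixing coefficients of $Y$ and $Z$ are $O(r^{-a})$ for some $a>0$. We take $b=\lfloor m/\log m\rfloor$ and $\eta=1/\log m$.
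- **(B)** $Y$ and $Z$ are finitely dependent. We take any $b=o(m)$ with $b/\log m\to\infty$, and $\eta=(b^{-1}\log m)^{1/3}$.

**Corollary 3.4.** *Fix $\alpha\in(0,1)$. In either setting the following hold, with convergence uniform over $m\le c\le n-b$ and with procedures that do not depend on the laws of $Y$ and $Z$.*

*(i) If $\alpha>T/(T+1)$, there are procedures with $\mathbb P(\tau\le n)=\alpha$ for every stationary sequence and $\mathbb P_c(\tau\le c+b)\to1$.*

*(ii) If $\alpha<T/(T+1)$, no procedures of level at most $\alpha$ under $H_0$ have power tending to one under both $\mathbb P_{\lfloor mt\rfloor}$ and $\mathbb P'_{\lfloor mt\rfloor}$ for all $t\in(1,T+1)$.*

*(iii) If $\alpha T<1$, there are exact procedures for the uniform law with*

$$\mathbb P_c(c<\tau\le c+b)\ge\min\Big(s_c,\frac{\alpha c}{n-m}\Big)-o(1).$$

*No exact procedures improve on this asymptotically, on average over $L$ consecutive change times, when $b=o(L)$ and $L=o(m)$.*

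At $\alpha=0.05$, one can therefore monitor consistently any fraction $T<1/19$ of the length of the learning sample. For $T=1$, average power cannot exceed $0.1$. In particular, the asymptotic validity proved by Kojadinovic and Verdier (2021) cannot be uniform over their class of time series when $\alpha<T/(T+1)$.

## 4. The critical level under asymptotic validity

One might attribute the restriction $\alpha\ge T/(T+1)$ to the demand for uniform, finite-sample validity. For procedures with short delays, most of the restriction survives under the usual pointwise asymptotic requirement.

Keep $n=\lfloor m(T+1)\rfloor$. For $a>0$, let $\mathcal P_a$ be the class of stationary sequences with continuous margins and mixing coefficients $O(r^{-a})$. We use two definitions for a sequence of procedures $(\tau_m)$.

- It has *asymptotic level $\alpha$ on $\mathcal P_a$* if $\limsup\mathbb P(\tau_m\le n)\le\alpha$ for each fixed member of $\mathcal P_a$.
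- It has *delay $D_m$* if $\min_{m\le c\le n-D_m}\mathbb P_c(\tau_m\le c+D_m)\to1$ whenever $Y$ and $Z$ are independent, finitely dependent stationary sequences with continuous margins and different d.f.s.

**Theorem 4.1.** *Let $D_m$ be integers with $D_m/\log m\to\infty$ and $D_m=O(m^{1/(a+1)})$. Procedures with asymptotic level $\alpha$ on $\mathcal P_a$ and delay $D_m$ exist if and only if*

$$\alpha\ge\alpha^*(T):=\frac{T}{T+1}\,(T+1)^{-1/T}.$$

The proof is in Appendix D. By Corollary 3.4 in setting (B), exact procedures achieve the same delay whenever $\alpha>T/(T+1)$. The ratio of the two critical levels is $(T+1)^{1/T}<e$.

At $\alpha=0.05$, the longest admissible horizon grows from about $0.053m$ to about $0.146m$. Beyond that, polylogarithmic delays are incompatible with asymptotic validity on any $\mathcal P_a$. They need assumptions of another kind, such as the subgaussian partial sums of Bastian and Kutta (2025).

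## 5. Concluding remarks

Stationarity alone suffices to prescribe the whole distribution of the time of false alarm. The cost is governed by the ratio of the learning sample size to the average run length. When this ratio is large, the exact procedure reproduces the ideal chart. When it exceeds one, clear changes are still detected promptly with probability tending to one. Below one, (3.1) forces a loss of power.

As with the calibrations discussed in the introduction, the probabilities in (1.1) are averaged over the learning sample. We have not studied the procedures by simulation. The best power against local alternatives when $n-m$ is proportional to $m$ remains open.

## Appendix A: Proof of Theorem 2.1

*The rule is a procedure.* Fix an integer $R$. We claim that the values $\rho_i\wedge R$ are the output of the same allocation when all ticket values and all $\sigma_i$ are truncated at $R$. Suppose that the remaining tickets of the two systems correspond before run $i$.

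- If $\sigma_i<R$, a ticket of value at least $\sigma_i$ remains in one system exactly when one remains in the other. The choices correspond because minima and maxima commute with truncation.
- If $\sigma_i\ge R$ and a ticket of value at least $R$ remains, the run removes such a ticket in both systems.
- If $\sigma_i\ge R$ and no such ticket remains, it removes the largest ticket in both.

The claim follows by induction. Taking $R=r+1$, the event $\{\rho_J=r\}$ is determined by $J$, $U$ and $\sigma_i\wedge(r+1)$, $i\le J$. These involve no observation after $X_{m+r}$.

*Exactness.* Continue the allocation through all $M$ runs, and regard each $\rho_j$ as a function of $(\tilde X,U)$. Under $H_0$, the conditional law of $\tilde X$ given $(J,U)$ is the law of $X$. Hence $J$ is independent of $(\tilde X,U)$. Every ticket is removed exactly once, so

$$\mathbb P(\rho_J=r)=\frac1M\,\mathbb E\sum_{j=1}^M\mathbf 1(\rho_j=r)=\frac1M\sum_{j=1}^M\mathbb P\Big\{H^{-1}\Big(\frac{j-U}M\Big)=r\Big\}=\nu(\{r\}).$$

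*The bound.* Call $r\in\mathcal R$ *exhausted* if no ticket of value $r$ remains. When run $i$ is served, all values between $\sigma_i$ (included) and $\rho_i$ (excluded) are exhausted, and they stay so.

Suppose that $\rho_J\ne\sigma_J$. Just before run $J$ is served, let $I$ be the maximal interval of exhausted values containing $\sigma_J$. Then $I\supset I_0$. If $i<J$ and $\rho_i\in I$, the previous observation and the maximality of $I$ give $\sigma_i\in I$.

The set $\{u:H^{-1}(u)\in I\}$ is an interval of length $\nu(I)$. So at least $M\nu(I)-1$ tickets have values in $I$, and all of them have been removed. Therefore

$$M\nu(I)-1\le\#\{i<J:\sigma_i\in I\}\le(J-1)\nu(I)+2M\Delta.\tag{A.1}$$

This gives (2.1), even with $I$ in place of $I_0$. ∎

## Appendix B: Proofs of Propositions 2.2 and 2.3 and of Theorem 2.4

Two facts are used throughout. The shifted sequence $(Y_{t+M-J})_t$ has the law of $Y$ and is independent of $J$. Also, at most $R$ of the runs $i<J$ use an observation after time $m$ during their first $R$ steps.

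**Proof of Proposition 2.2.** Computing all runs from $Y$ changes $\Delta$ by at most $N/M\to0$. Let $S_i=S(Y_{i+1},\dots,Y_{i+h+N})$. For every set $B$ and $j\le m$,

$$\operatorname{Var}\sum_{i\le j}\mathbf 1(S_i\in B)\le v_m:=2m\Big(h+N+\sum_{r\le m}\alpha^Y_r\Big)=o(m^2).$$

For any $K$, the quantiles of $S_1$ provide at most $2K$ initial segments of $\mathcal R$ such that every initial segment lies between two of them whose probabilities differ by at most $1/K$. Hence, uniformly in $j\le m$,

$$\mathbb E\sup_r\Big|\sum_{i\le j}\{\mathbf 1(S_i\le r)-\mathbb P(S_1\le r)\}\Big|\le\frac mK+2K\sqrt{v_m}.$$

Divide by $M\sim m/2$, and let $m\to\infty$ and then $K\to\infty$. ∎

**Proof of Proposition 2.3.** Let $\Psi_j$ be the empirical d.f. of $j$ consecutive detector vectors computed from $Y$. The ergodic theorem, applied on finite grids of marginal quantiles, gives $\|\Psi_j-\Psi\|_\infty\to0$ almost surely. In particular, $\epsilon_m=\|\hat\Psi-\Psi\|_\infty\to0$ in probability. By the definition of $\hat w_r$ and the continuity of $\Psi$,

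$$|\Psi(\hat w_1,\dots,\hat w_r)-1+H(r)|\le\epsilon_m.$$

Uniform continuity, monotonicity and uniqueness in (2.2) give $\hat w_r\to w_r$ by induction on $r$.

Taking for $\Psi_j$ the empirical d.f. of the first $j$ runs computed from $Y$, we get

$$\Delta\le\frac NM+\epsilon_m+\max_{j\le M}\frac jM\|\Psi_j-\Psi\|_\infty=o_{\mathbb P}(1).$$

Every point of $\mathcal R$ has a fixed positive mass, so (2.1) shows that $I_0$ is empty with probability tending to one. The last assertion holds because $V_r$ has no atom at $w_r$. ∎

The next lemma is a form of the blocking argument of extreme value theory (Leadbetter, 1974).

**Lemma B.1.** *Let flags be computed from windows of length $h$ of a strongly mixing stationary sequence $Y$, by a function that may depend on $m$. Let $q(j)$ be the probability that $j$ consecutive times carry no flag. Then $q(j-1)-q(j)\le1/j$. If $h/L\to0$, then $q(jL)-q(L)^j\to0$ for every fixed $j$.*

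**Proof.** The difference $q(j-1)-q(j)$ is the probability of a flag at a given time and none at the $j-1$ preceding times. These numbers are nonincreasing in $j$ and sum to at most one. This gives the first claim.

Let $g=\lceil\sqrt{hL}\rceil$, so that $g/L\to0$ and $g-h\to\infty$. Split $jL$ times into $j$ blocks and delete the last $g$ times of each. The probability of no flag changes by at most $j\{q(L-g)-q(L)\}\le jg/(L-g)$. For the shortened blocks, it is within $j\alpha^Y_{g-h}$ of $q(L-g)^j$. The latter is within $jg/(L-g)$ of $q(L)^j$. ∎

**Proof of Theorem 2.4.** *Step 1: charts with fixed limits.* Apply Lemma B.1 to the exceedances of $u_\theta$, with $L=\lfloor A/K\rfloor$ and $K$ fixed. Since $q(A)=e^{-\theta}$ and $q(KL)-q(A)\le1/L$, we obtain $q(L)\to e^{-\theta/K}$, and then $q(jL)\to e^{-\theta j/K}$. As $K$ is arbitrary and $q$ is monotone,

$$\sup_r|q(r)-e^{-\theta\xi r}|\to0.\tag{B.1}$$

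*Step 2: the estimated limit.* Since $A+h=o(m)$, the variance bound in the proof of Proposition 2.2 shows that the proportion of training maxima not exceeding $u_\theta$ tends to $e^{-\theta}$ in probability. Hence $u_{1+\varepsilon}\le\hat u\le u_{1-\varepsilon}$ with probability tending to one.

On this event, each $\sigma_i$ lies between the run lengths of the charts with limits $u_{1\pm\varepsilon}$. Apply Proposition 2.2 to these two charts with horizon $R=CA$, where $C$ is a fixed integer. Values $r>R$ add at most $1-H(R)$ to $\Delta$. With (B.1), this gives

$$\Delta\le\max_{\theta=1\pm\varepsilon}\ \sup_{t\ge0}|e^{-\theta t}-e^{-t}|+e^{-C}+o_{\mathbb P}(1).$$

Thus $\Delta\to0$ in probability.

*Step 3: the counts are almost monotone.* Let $C_r=\#\{i<J:\sigma_i=r\}$. All runs use the same limit. So if $\sigma_i=r<\infty$, then $\sigma_{i+t}=r-t$ for $0\le t<r$, as long as $i+t\le M$. The ranges $[i,i+r)$ of the runs counted by $C_r$ are therefore disjoint, and at most one of them contains $J$. For $r_0<r$, each of the others contains a run counted by $C_{r_0}$. Hence

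$$C_r\le C_{r_0}+1\qquad(1\le r_0<r<\infty).\tag{B.2}$$

*Step 4: the alarm is unchanged.* Fix $\delta\in(0,\varepsilon/4)$ and choose constants $\delta_m\to0$ with $\mathbb P(\Delta>\delta_m)\to0$. Work on the event $\{J\le e^{-2\delta}M,\ \Delta\le\delta_m\}$, whose probability tends to $e^{-2\delta}$.

Suppose that $\rho_J\ne\sigma_J$ and $\varepsilon\le\xi\sigma_J\le1/\varepsilon$, and let $I\ni\sigma_J$ be the interval in (A.1). Then $\nu(I)=o(1)$. For large $m$, this forces $\varepsilon/2\le\xi r\le2/\varepsilon$ for all $r\in I$. On that range, $\nu_r=\xi(1-\xi)^{r-1}$ is at least a constant multiple of $\xi$.

Put $L=\lfloor\delta/\xi\rfloor$ and average (B.2) over $r-L\le r_0<r$. Since $M\xi\to\infty$, we get, uniformly in $r\in I$,

$$C_r\le1+J\nu_r(1-\xi)^{-L}+\frac{2M\delta_m}L\le\{e^{-\delta}+o(1)\}M\nu_r .$$

Summing over $I$ contradicts the first inequality in (A.1), because $M\nu(I)\ge M\nu_{\sigma_J}\to\infty$. Letting $\delta\to0$ proves the second assertion.

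Finally, under $H_0$, both $\sigma_J$ and $\tau^*-m$ lie between the run lengths for the limits $u_{1\pm\varepsilon}$ with probability tending to one. These two run lengths are ordered and, multiplied by $\xi$, are asymptotically exponential with rates $1\pm\varepsilon$ by (B.1). Letting $\varepsilon\to0$ shows that $\xi\sigma_J$ is asymptotically standard exponential and that $\xi(m+\sigma_J-\tau^*)\to0$ in probability. The remaining assertions follow. ∎

## Appendix C: Proofs of the results of Section 3

**Proof of Theorem 3.1.** (i) Consider the periodic pattern made of $c_2$ letters $Y$ followed by $D$ letters $Z$, shifted by an independent uniform phase. Let $X_i$ be $Y_i$ or $Z_i$ according to the letter at $i$. This sequence is stationary.

For $c_1\le c\le c_2$, a block of letters $Z$ begins at $c+1$ with probability $1/(c_2+D)$, and these events are disjoint. Given such an event, $(X_1,\dots,X_{c+D})$ has the same law as under $\mathbb P_c$. Hence

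$$\sum_{k=c_1+1}^{c_2+D}\mu_k\ge\mathbb P(c_1<\tau\le c_2+D)\ge\frac1{c_2+D}\sum_{c=c_1}^{c_2}\mathbb P_c(c<\tau\le c+D).$$

For (3.2), take $c_1=c_2=k-1$ and $D=1$, and note that $\mathbb P_{k-1}(\tau\ge k)=s_{k-1}$.

(ii) Use instead $n-1$ letters $Y$ followed by $n-1$ letters $Z$. Each of the $2(n-m)$ alternatives in (3.3) arises from a different one of the $2(n-1)$ phases. ∎

**Proof of Theorem 3.2.** The procedure will use only the flags, which are stationary under $H_0$. Relabelling time $k$ as $k'$, we may assume that $h=1$.

*Reduction.* Write $1-\xi_k=(1-\zeta_k)(1-\chi_k)$ with $\zeta_k=\min(\xi_k,1/k)$. Take a procedure as in the theorem for the hazards $\zeta_k$, and an independent time with hazards $\chi_k$. Their minimum is exact for $(\xi_k)$. It satisfies (3.4), because $\chi_k=0$ when $k\xi_k\le1$ and $k\zeta_k=1$ otherwise. The level for $(\zeta_k)$ is at most $\alpha$. So we may assume that $\xi_k\le1/k$ for all $k$, and that either equality holds for all $k$ or $\alpha(n-m)\le m$.

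*Construction.* Let $t$ be the time of the first flag after $m$, with $t=\infty$ if there is none. If the learning sample contains a flag, let $g$ be the distance from its last flag to $t$. Define $\varphi_k$, $m<k\le n$, as follows.

| | No flag in the learning sample | Some flag in the learning sample |
|---|---|---|
| $k<t$ | $\mu_k$ | $0$ |
| $k=t$ | $t\mu_t$ | $g\mu_t$ |
| $k>t$ | $0$ | $0$ if $k\le m+g$; $\ g\mu_k(1-g\mu_t)/R_g$ if $k>m+g$ |

Here $0/0=0$ and, for $m+g<n$,

$$R_g=\sum_{v=(g\vee m)+1}^{m+g}(1-g\mu_v)=g\wedge m-g(s_{g\vee m}-s_{m+g}).$$

Each $\varphi_k$ depends only on the flags up to time $k$. With $U$ uniform on $(0,1)$, let $\tau$ be the first $k$ such that $\varphi_{m+1}+\dots+\varphi_k\ge U$.

*The $\varphi_k$ are nonnegative and sum to at most one.* In the first column, the sum is $1-s_{t-1}+t\xi_ts_{t-1}\le1$ if the flag occurs during monitoring, and $\alpha$ otherwise.

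In the second column $g<t$, so $g\mu_t\le1$. Likewise, all terms of $R_g$ are nonnegative. It remains to check, when $m+g<n$, that $g(s_{m+g}-s_n)\le R_g$. This is equivalent to

$$g(s_{g\vee m}-s_n)\le g\wedge m.$$

It is trivial for $g\le m$. For $g>m$, it follows from $s_g=m/g$ when $\xi_k\equiv1/k$, and from $g\alpha\le(n-m)\alpha\le m$ in the other case. It also shows that $R_g=0$ forces $\mu_k=0$ for $k>m+g$.

Thus $\mathbb P(\tau=k\mid X)=\varphi_k$, and the first column gives (3.4).

*Exactness.* Consider the flags of the two-sided stationary sequence. By Poincaré recurrence, almost surely there are either no flags at all or infinitely many in both directions. Let $\pi_0$ be the probability of the first case, in which $\varphi_k=\mu_k$.

In the second case, there is a unique pair $(g,t)$ with $m<t\le m+g$ such that $t-g$ and $t$ are consecutive flags. By stationarity, the probability $r_g$ of this event does not depend on $t$. This gives Kac's identity $\pi_0+\sum_g g\,r_g=1$. The learning sample has no flag exactly when $t\le g$.

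It therefore suffices to show that, for fixed $g$ and $k$, the values of $\varphi_k$ at $t=m+1,\dots,m+g$ add up to $g\mu_k$.

- If $k\le g$, the position $t=k$ contributes $k\mu_k$, and each of the $g-k$ positions $k<t\le g$ contributes $\mu_k$. The others contribute nothing.
- If $g<k\le m+g$, only $t=k$ contributes, and it contributes $g\mu_k$.
- If $k>m+g$, only the positions $t>g\vee m$ contribute. Their total is $g\mu_k$ by the definition of $R_g$.

Hence $\mathbb E\varphi_k=\mu_k(\pi_0+\sum_g g\,r_g)=\mu_k$. ∎

**Proof of Corollary 3.4.** We first show that, with probability tending to one, every window of length $b$ of $Y_1,\dots,Y_n$ has an empirical d.f. within $\eta/2$ of $F$. For a single window, the uniform distance exceeds the maximum distance over a suitable grid of $O(\eta^{-d})$ points by at most $\eta/8$.

In setting (A), Chebyshev's inequality bounds the probability of a distance above $\eta/4$ by $O(\eta^{-d-2}b^{-\min(a,1/2)})$. Shifting a window by at most $\eta b/4$ changes its empirical d.f. by at most $\eta/4$. A union bound over $O\{n/(\eta b)\}=O(\log^2m)$ windows concludes.

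In setting (B), split the window into finitely many independent subsequences and apply Hoeffding's inequality. A union bound gives $O(n\eta^{-d}e^{-\gamma\eta^2b})$ for some $\gamma>0$. This tends to zero because $\eta^2b/\log m\to\infty$.

The same holds for $Z$ and $G$. On the intersection of the two events, there is no flag up to time $c$, and there is one at $c+b$ once $2\eta<\|F-G\|_\infty$. Thus

$$\min_{m\le c\le n-b}\mathbb P_c(c<\kappa\le c+b)\to1.\tag{C.1}$$

(i) Since $\prod_k(1-1/k')=m'/n'\to1/(T+1)>1-\alpha$, for large $m$ there are hazards $\xi_k\ge1/k'$ with $s_n=1-\alpha$. Apply Theorem 3.2 and (C.1).

(ii) Otherwise, the left-hand side of (3.3) would tend to one by dominated convergence. The right-hand side tends to $\alpha(T+1)/T<1$.

(iii) Theorem 3.2 applies for large $m$. On $\{\kappa=k\}$, it gives $\mathbb P(\tau=k\mid X)=\min\{s_{k-1},\alpha k'/(n-m)\}$. Since $b=o(m)$, (C.1) yields the lower bound. Optimality follows from (3.1) with $D=b$, together with $\mathbb P_c(\tau>c)=s_c$. ∎

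## Appendix D: Proof of Theorem 4.1

Elementary calculus gives

$$\alpha^*(T)=\max_{\lambda>0}\{e^{-\lambda}-e^{-\lambda(T+1)}\},$$

with the maximum attained at $\lambda=T^{-1}\log(T+1)$.

*Sufficiency.* Use the flags (3.5) of setting (B) with $b=D_m$. Put $\tau_m=\kappa$ if $m<\kappa\le n$, and $\tau_m=\infty$ otherwise. By (C.1), these procedures have delay $D_m$.

Under any strongly mixing stationary sequence, their level is $q(m')-q(n')$ in the notation of Lemma B.1. Fix $K$, and put $L=\lfloor m'/K\rfloor$ and $K_1=\lfloor K(T+1)\rfloor+1$. For large $m$ we have $K_1L\ge n'$, so

$$q(m')-q(n')\le q(KL)-q(K_1L)=q(L)^K-q(L)^{K_1}+o(1)\le\alpha^*(K_1/K-1)+o(1).$$

Letting $K\to\infty$ bounds the upper limit of the level by $\alpha^*(T)$.

*Necessity.* Let $(\tau_m)$ have delay $D_m$, and let $\lambda$ be the maximizer above. We construct one member of $\mathcal P_a$ that imitates a change along a sparse sequence of sample sizes $m_j$. Diagonal constructions of this kind are standard in impossibility proofs for stationary processes (see, e.g., Ryabko, 2010).

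Let $(A_i)$ and $(Z_i)$ be independent i.i.d. sequences with distinct d.f.s $F$ and $G$ having continuous margins. Write $n_j=\lfloor m_j(T+1)\rfloor$ and $L_j=D_{m_j}$. Independently for all $j\ge1$ and $i\in\mathbb Z$, and independently of $(A_i,Z_i)$, a *burst of type $j$* starts at $i$ with probability $p_j=\lambda/m_j$. It covers the times $i,\dots,i+L_j-1$.

Let $X_i=Z_i$ if some burst covers $i$, and $X_i=A_i$ otherwise. Define $X^{(j)}$ in the same way using only types at most $j$, with $X^{(0)}=(A_i)$. If all $p_j<1$, each $X^{(j)}$ is stationary and finitely dependent, with continuous margins and a d.f. different from $G$.

Put $n_0=L_0=0$. We can then choose $m_j>\lambda$ inductively so that

- $L_j\ge2L_{j-1}$ and $n_{j-1}+L_j\le2^{-j}m_j$;
- for a change from $X^{(j-1)}$ to an independent i.i.d. sequence with d.f. $G$, $\ \mathbb P_c(\tau_{m_j}\le c+L_j)\ge1-1/j$ for all $m_j\le c\le n_j-L_j$.

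We first check that $X\in\mathcal P_a$. Unless a burst starting at or before time $0$ covers time $r$, the sequence $(X_i)_{i\ge r}$ agrees with a sequence independent of $(X_i)_{i\le0}$. Since $L_j^{a+1}=O(m_j)$ and the $L_j$ at least double,

$$\alpha_r^X\le2\sum_{j:L_j>r}\frac{\lambda L_j}{m_j}=O\Big(\sum_{j:L_j>r}L_j^{-a}\Big)=O(r^{-a}).$$

We now bound the level from below. Bursts of types above $j$ meet $\{1,\dots,n_j\}$ with probability at most $\sum_{i>j}(n_j+L_i)\lambda/m_i\le\lambda2^{-j}$. Outside this event, $X$ and $X^{(j)}$ agree on $\{1,\dots,n_j\}$.

Let $B_c$ be the event that a burst of type $j$ starts at $c+1$ and none starts in $\{2-L_j,\dots,c\}$. These events are disjoint, with probabilities $p_j(1-p_j)^{c+L_j-1}$. Given $B_c$, the first $c+L_j$ terms of $X^{(j)}$ have the law of a change at $c$ from $X^{(j-1)}$ to independent observations with d.f. $G$. Summing over $m_j\le c\le n_j-L_j$, we obtain, under $X$,

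$$\mathbb P(\tau_{m_j}\le n_j)\ge\Big(1-\frac1j\Big)\big\{(1-p_j)^{m_j+L_j-1}-(1-p_j)^{n_j}\big\}-\lambda2^{-j}.$$

The right-hand side tends to $e^{-\lambda}-e^{-\lambda(T+1)}=\alpha^*(T)$. Asymptotic level $\alpha$ on $\mathcal P_a$ therefore requires $\alpha\ge\alpha^*(T)$. ∎
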